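# Optimally Scaled Conditional Value at Risk Approximates Joint Chance Constraints with Affine Log-Concave Uncertainty within the Sharp Risk Factor $e$

Claude

*Autonomous unpublished manuscript*

**Abstract** Conditional Value at Risk (CVaR) is often called the best convex approximation of a chance constraint. We determine how much it loses, and in what sense it is best, for a joint chance constraint with $m$ rows. Suppose that the rows are affine in a log-concave random vector and that none vanishes almost surely. We prove that, when the row scalings are optimized, the CVaR approximation at risk level $\alpha$ accepts every decision whose violation probability is below $\alpha/e$. The constant is sharp and depends neither on $m$ nor on the dimension. No law-invariant convex conservative approximation achieves a better constant, even if it is chosen for the problem at hand, and the best one fixed in advance loses exactly $em$. The proof also shows that a random vector dominated in convex order by a log-concave vector is at most $e$ times as likely to leave any closed convex set. We derive guarantees for stationary points of smooth problems and, for bi-affine rows, a sample size logarithmic in $m$. Finally, given metric bounds on the ratios of the scalings, we construct a single convex approximation that covers all of them with the least loss possible for a law-invariant scheme.

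**Keywords** Joint chance constraints · CVaR · Log-concavity · Convex order · Stationary point · Sample average approximation

## 1 Introduction

A joint chance constraint requires $m$ random inequalities to hold together with probability at least $1-\alpha$. Its feasible set is usually nonconvex, and a standard remedy is to bound the CVaR of the largest row [1, 2]. Sun, Xu and Wang [3] proved that stationary points of the sample average approximation (SAA) of this model converge at an exponential rate to those of the CVaR problem. They motivate the model as the best convex approximation, and they point out that a gap remains between it and the chance constraint; see also [4]. This leaves two questions. How large is the gap? Could another convex approximation make it smaller?

For one row the answers are classical. CVaR is the least conservative law-invariant convex approximation [5, 6]. For a log-concave row it overstates the risk by a factor of at most $e$, which is a form of Grünbaum's inequality [7, 8]; see also [9].

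For several rows, the Bonferroni inequality turns this factor into $em$. The CVaR of the largest row has no bounded factor at all, even for two Gaussian rows (Example 3.1). Chen, Sim, Sun and Teo [10] proposed to give each row a positive scaling and to optimize the scalings along with the decision. Zymler, Kuhn and Rustem [11] showed that this is essentially exact for the worst case over all distributions with given first and second moments. For a given distribution, Blanchet, Jorritsma and Zwart [12] study the conservatism of CVaR for a fixed problem as $\alpha\downarrow0$. Chen and Jiang [13] tighten CVaR by scaling individual scenarios, which gives up law invariance. We know of no earlier bound on the gap for log-concave data that is independent of $m$.

Our main result, Theorem 3.1, is that optimal scaling removes the dependence on $m$ completely. For nondegenerate rows that are affine in a log-concave vector, the loss is at most $e$, as it is for one row. We also obtain the sharp constant for $s$-concave distributions with $s>-1$, which include heavy-tailed ones. The argument extends to arbitrary closed convex sets $K$. If $\xi$ is log-concave and $\zeta$ is dominated by $\xi$ in convex order, then
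$$\operatorname{Prob}\{\zeta\notin K\}\le e\operatorname{Prob}\{\xi\notin K\}.$$
For half-lines this goes back to Kemperman; see [9]. The multivariate Gaussian majorization theorem used for ambiguous chance constraints [14, Sect. 10.3] requires a dilation of $K$ and a Gaussian $\xi$. We need neither.

The proof rests on the optimality conditions for the scalings. They split the tail event charged by CVaR into disjoint convex cells, each with its barycenter on the boundary of one constraint, so Grünbaum's inequality can be applied cell by cell. Convex partitions produced by duality are familiar from semi-discrete optimal transport [15] and Bayesian persuasion [16, 17].

We then answer the second question. For any integrable distribution with nondegenerate rows, a decision accepted by some law-invariant convex conservative approximation is also accepted by a scaled CVaR approximation, at every slightly larger level (Theorem 5.1). For $m\ge2$, however, no single approximation is best, and there is an infinite-dimensional family of maximal ones (Theorem 5.2).

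Optimizing the scalings together with the decision is a nonconvex problem, and we do not claim an efficient global algorithm for it. We therefore also determine the exact cost of covering a metric range of scalings by one convex approximation. It equals the maximum diversity [18] of the metric, and an explicit system of $m$ expected value constraints attains it (Theorem 5.3).

Section 2 states the problem. Section 3 proves the main bound, and Sect. 4 treats stationary points and sampling. Section 5 compares CVaR with all law-invariant convex approximations, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Notation

The probability space is atomless, $L^1$ is the space of integrable random vectors in $\mathbb R^m$, and risk levels lie in $(0,1)$. Inequalities between vectors are componentwise. For an integrable random variable $W$,
$$\operatorname{CVaR}_{1-\alpha}(W):=\min_{\eta\in\mathbb R}\Big\{\eta+\frac1\alpha\mathbb E[(W-\eta)_+]\Big\}=\frac1\alpha\max_{\operatorname{Prob}(E)=\alpha}\mathbb E[W1_E].\tag{1}$$
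The minimizers are the $(1-\alpha)$-quantiles of $W$. For integrable vectors we write $\zeta\preceq_{\rm cx}\xi$ if $\mathbb E[\phi(\zeta)]\le\mathbb E[\phi(\xi)]$ for every finite convex function $\phi$.

Let $s\in(-1,1]$. A random vector with law $P$ is *$s$-concave* if
$$P((1-t)A+tB)\ge\big[(1-t)P(A)^s+tP(B)^s\big]^{1/s}$$
for all $t\in(0,1)$ and all compact sets $A,B$ of positive probability. For $s=0$ the right-hand side is $P(A)^{1-t}P(B)^t$, and the vector is *log-concave*. Gaussian vectors and uniform distributions on convex bodies are log-concave. A multivariate Student vector with $\nu>1$ degrees of freedom is $(-1/\nu)$-concave in every dimension. Put
$$\kappa_s:=(1+s)^{1/s},\qquad\kappa_0:=e.$$

Affine maps, and conditioning on convex sets of positive probability, preserve $s$-concavity. By Borell's results [19, 20], an $s$-concave vector is integrable, has convex support, and has a density on the affine hull of its support. In particular, every hyperplane has probability $0$ or $1$.

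The next lemma is Grünbaum's inequality [7, 8], with its usual proof.

**Lemma 2.1** *If $W$ is a real $s$-concave random variable, then $\operatorname{Prob}\{W\ge\mathbb E[W]\}\ge1/\kappa_s$.*

*Proof* We may assume that $W$ is not constant. Then $\bar F(w):=\operatorname{Prob}\{W\ge w\}$ is continuous and $\bar F(W)$ is uniform on $(0,1)$. Let $h(u):=(u^s-1)/s$, or $h:=\log$ if $s=0$. The function $h$ is increasing, and $h\circ\bar F$ is concave where $\bar F>0$. By Jensen's inequality,
$$h\big(\bar F(\mathbb E[W])\big)\ge\int_0^1h(u)\,du=-\frac1{1+s}=h(1/\kappa_s).\qquad\square$$

We also use the purification theorem [21]. Let $Z\in L^1$, and let $\theta_1,\dots,\theta_m\ge0$ be random variables with $\sum_i\theta_i\le1$. Then there are disjoint events $E_1,\dots,E_m$ such that
$$\operatorname{Prob}(E_i)=\mathbb E[\theta_i],\qquad\mathbb E[Z_i1_{E_i}]=\mathbb E[Z_i\theta_i].\tag{2}$$

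### 2.2 Problem Statement

Let $\mathcal X\subset\mathbb R^n$ be closed and convex, let $\xi$ be a random vector in $\mathbb R^k$, and let $c=(c_1,\dots,c_m)$. The chance constrained problem is
$$v(\alpha):=\inf_{x\in\mathcal X}f(x)\quad\text{s.t.}\quad\operatorname{Prob}\{c(x,\xi)\le0\}\ge1-\alpha.\tag{3}$$
For $\lambda>0$ define
$$\mathcal C_\alpha(\lambda):=\big\{Z\in L^1:\operatorname{CVaR}_{1-\alpha}(\max_i\lambda_iZ_i)\le0\big\}.$$
The scaled CVaR approximation requires $c(x,\xi)\in\mathcal C_\alpha(\lambda)$. For fixed $\lambda$ this constraint is convex in $x$ whenever the rows are. The model in [3] has $\lambda=(1,\dots,1)$.

For $Z\in L^1$ put
$$V(Z):=\operatorname{Prob}\{\max_iZ_i>0\},\qquad\psi_\lambda(z):=\max_i(1+\lambda_iz_i)_+,$$
$$R(Z,\lambda):=\mathbb E[\psi_\lambda(Z)],\qquad\rho(Z):=\inf_{\lambda>0}R(Z,\lambda).$$
The function $R(Z,\cdot)$ is convex, and $V(Z)\le\rho(Z)\le1$.

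We call $Z$ *nondegenerate* if $\operatorname{Prob}\{Z_i=0\}=0$ for all $i$. A row is *violable* if $\operatorname{Prob}\{Z_i>0\}>0$. If $Z$ is nondegenerate, the other rows are almost surely negative. Letting their scalings tend to infinity shows that deleting them does not change $\rho(Z)$. If no row remains, we take $\psi_\lambda=0$.

**Proposition 2.1** *Let $\lambda>0$. If $R(Z,\lambda)\le\alpha$, then $Z\in\mathcal C_\alpha(\lambda)$. If $Z\in\mathcal C_\alpha(\lambda)$ is nondegenerate, then $R(Z,t\lambda)\le\alpha$ for some $t>0$.*

*Proof* Let $W:=\max_i\lambda_iZ_i$. For the first claim take $\eta=-1$ in (1). For the second, a minimizer in (1) satisfies $\eta\le0$. If $\eta=0$, then $W<0$ almost surely, so $0$ is not a $(1-\alpha)$-quantile. Hence $\eta<0$, and we take $t=-1/\eta$. □

For nondegenerate rows, the optimally scaled CVaR problem is therefore
$$v_{\rm sc}(\alpha):=\inf_{x\in\mathcal X,\ \lambda>0}f(x)\quad\text{s.t.}\quad H(x,\lambda):=\mathbb E\big[\psi_\lambda(c(x,\xi))\big]\le\alpha.\tag{4}$$
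We abbreviate $V(c(x,\xi))$ and $\rho(c(x,\xi))$ by $V(x)$ and $\rho(x)$.

**Assumption 2.1** The vector $\xi$ is $s$-concave, $c_i(x,\xi)=a_i(x)^T\xi+b_i(x)$, and no row $c_i(x,\xi)$ vanishes almost surely at any $x\in\mathcal X$.

Under this assumption $c(x,\xi)$ is $s$-concave and nondegenerate. Both sides of each inequality may be random, and the rows may be arbitrarily correlated.

## 3 Tightness of the Scaled CVaR Approximation

### 3.1 Optimality Conditions for the Scalings

A logarithmic barrier allows us to treat all cases at once.

**Proposition 3.1** *Let $Z\in L^1$ have only violable rows. Let $\epsilon>0$, or let $\epsilon=0$ and $\rho(Z)<1$. Then $R(Z,\lambda)-\epsilon\sum_i\log\lambda_i$ has a minimizer $\lambda>0$, and the following statements hold.*

(i) *There are disjoint events $E_1,\dots,E_m$ with*
$$\lambda_i\mathbb E[Z_i1_{E_i}]=\epsilon,\qquad R(Z,\lambda)=\sum_i\operatorname{Prob}(E_i)+m\epsilon.$$

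(ii) *If $Z$ is $s$-concave, then $R(Z,\lambda)\le\kappa_sV(Z)+m\epsilon$.*

(iii) *If $Z$ is log-concave and $\epsilon=0$, then $\operatorname{Prob}\{\psi_\lambda(Z)>t\}\le\rho(Z)e^{1-t}$ for $t\ge0$.*

*Proof* Since $R(Z,\lambda)\ge\max_i\lambda_i\mathbb E[(Z_i)_+]$, minimizing sequences are bounded. If $\epsilon>0$, the barrier keeps them away from the boundary of the orthant. If $\epsilon=0$, they stay away because $R(Z,\cdot)$ is continuous and at least $1$ on that boundary. So a minimizer exists. Put $\ell_0:=0$, $\ell_i:=1+\lambda_iZ_i$ and $\psi:=\max_{0\le i\le m}\ell_i$.

Part (i). Interchange subdifferentiation and expectation [22, Theorem 2.7.2]. This gives random convex weights $\theta_0,\dots,\theta_m$, supported on the indices with $\ell_i=\psi$, such that $\mathbb E[\theta_iZ_i]=\epsilon/\lambda_i$ for $i\ge1$. Thus
$$\mathbb E[\psi]=\sum_{i=1}^m\mathbb E[\theta_i\ell_i]=\sum_{i=1}^m\mathbb E[\theta_i]+m\epsilon.$$
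Now apply (2).

Part (ii). Each event $\{\ell_i=\ell_j\}$ has probability $0$ or $1$. For $i\ge1$, violability shows that $\{\ell_i=0\}$ and $\{Z_i=0\}$ are null. Partition $\{1,\dots,m\}$ into classes $J$ of indices whose variables $\ell_i$ agree almost surely. For each class choose a representative $i=i(J)$ and let
$$F_J:=\big\{\ell_i>\ell_j\text{ for all }j\in\{0,\dots,m\}\setminus J\big\}.$$
These events are disjoint. Up to null sets, their union is $\{\psi>0\}$ and $\psi=\ell_i$ on $F_J$.

Multiply all $\lambda_j$, $j\in J$, by a common factor $u$. Ties between different classes are null, so dominated convergence allows us to differentiate at $u=1$. Optimality gives
$$\mathbb E[(\psi-1)1_{F_J}]=\lambda_i\mathbb E[Z_i1_{F_J}]=\epsilon|J|.\tag{5}$$
Summing over the classes,
$$R(Z,\lambda)=\sum_J\operatorname{Prob}(F_J)+m\epsilon.\tag{6}$$

The event $F_J$ says that $Z$ lies in a convex polyhedron. If it has positive probability, the conditional law of $Z_i$ is therefore $s$-concave, and its mean is nonnegative by (5). Lemma 2.1 yields
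$$\operatorname{Prob}(F_J)\le\kappa_s\operatorname{Prob}\big(F_J\cap\{Z_{i(J)}>0\}\big).$$
The events on the right are disjoint subsets of the violation event. Sum over $J$ and use (6).

Part (iii). Consider a cell $F_J$ of positive probability. Conditionally on it, $\psi$ is positive and log-concave, with mean $1$ by (5). Let $\bar F(u):=\operatorname{Prob}\{\psi>u\mid F_J\}$. We claim that $\bar F(t)\le e^{1-t}$.

We may assume $t>1$ and $\bar F(t)=e^{-a}$ with $0<a<\infty$. Log-concavity gives $\bar F(u)\ge e^{-au/t}$ on $[0,t]$. Hence
$$1\ge\int_0^t\bar F(u)\,du\ge\frac{t(1-e^{-a})}{a}\ge\frac t{1+a},$$
which proves the claim. Sum over $J$ and use (6). □

### 3.2 The Sharp Bound

**Theorem 3.1** *Let $m$ be arbitrary and $s\in(-1,1]$.*

(i) *Every nondegenerate $s$-concave vector $Z$ in $\mathbb R^m$ satisfies*
$$V(Z)\le\rho(Z)\le\kappa_sV(Z).$$

(ii) *Under Assumption 2.1, every $x\in\mathcal X$ with $V(x)<\alpha/\kappa_s$ is feasible in (4) for some $\lambda$. Consequently,*
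$$v(\alpha)\le v_{\rm sc}(\alpha)\le v(\beta)\qquad\text{for every }\beta<\alpha/\kappa_s.$$

(iii) *For every $\beta\in(0,1/\kappa_s]$ there is a nondegenerate $s$-concave $Z$ in $\mathbb R^m$ with $V(Z)=\beta$ and $\rho(Z)=\kappa_s\beta$.*

*Proof* For Part (i), delete the nonviolable rows and let $\epsilon\downarrow0$ in Proposition 3.1(ii). Part (ii) follows from Part (i).

Part (iii). Let $W\ge0$ have survival function
$$\bar F(w)=(1-sw)_+^{1/s},\tag{7}$$
read as $e^{-w}$ if $s=0$. This law is $s$-concave [20]. Choose $u\ge0$ with $\bar F(u)=\kappa_s\beta$ and put
$$t:=\mathbb E[W\mid W>u]=u+\frac{1-su}{1+s}.$$
Then $\bar F(t)=\bar F(u)/\kappa_s=\beta$. Let every row of $Z$ equal $W-t$. For all $\lambda>0$,
$$R(Z,\lambda)\ge\mathbb E\big[(1+\lambda_1(W-t))1_{\{W>u\}}\big]=\kappa_s\beta.$$
Part (i) gives the reverse bound on $\rho(Z)$. □

*Example 3.1* The scalings cannot be omitted. Let $g_1,g_2$ be independent standard normal variables and $Z=(B(g_1-t),\,g_2-t)$. The risk $V(Z)$ does not depend on $B>0$, and it is arbitrarily small for large $t$. However, at every level $\alpha$,
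$$\operatorname{CVaR}_{1-\alpha}(\max_iZ_i)\ge B\,\mathbb E[(g_1-t)_+]-\mathbb E[|g_2-t|],$$
which is positive for large $B$. The Bonferroni inequality has a different defect: for $m$ identical rows it loses a factor of at least $m$, however the risk is allocated.

### 3.3 General Convex Sets and Convex Order

Since the constant does not depend on $m$, we can pass to infinitely many rows. Nondegeneracy is not needed here.

**Theorem 3.2** *Let $\xi$ be $s$-concave in $\mathbb R^k$ and let $K\subset\mathbb R^k$ be closed and convex.*

(i) *If $\zeta\preceq_{\rm cx}\xi$, then $\operatorname{Prob}\{\zeta\notin K\}\le\kappa_s\operatorname{Prob}\{\xi\notin K\}$.*

(ii) *There is a convex function $\psi:\mathbb R^k\to[0,\infty]$ with $\psi\ge1$ outside $K$ and $\mathbb E[\psi(\xi)]\le\kappa_s\operatorname{Prob}\{\xi\notin K\}$.*

*The constant is sharp in both statements.*

*Proof* Write $K=\bigcap_{i\ge1}\{h_i\le0\}$ with $h_i$ affine, and let $I:=\{i:\operatorname{Prob}\{h_i(\xi)>0\}>0\}$. Apply Proposition 3.1(ii) to the rows $h_i(\xi)$ with $i\in I$, $i\le r$. We obtain a finite convex function $\phi_r\ge0$ that is at least $1$ wherever one of these $h_i$ is positive, and
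$$\mathbb E[\phi_r(\xi)]\le\kappa_s\operatorname{Prob}\{\xi\notin K\}+1/r.\tag{8}$$

Part (i). If $i\notin I$, then $\mathbb E[h_i(\zeta)_+]\le\mathbb E[h_i(\xi)_+]=0$. Hence
$$\operatorname{Prob}\{\zeta\notin K\}\le\liminf_r\mathbb E[\phi_r(\zeta)]\le\liminf_r\mathbb E[\phi_r(\xi)],$$
and (8) applies.

Part (ii). Let $U$ be the relative interior of the support of $\xi$; it has probability one. Fix $z\in U$. The closed half-spaces containing $z$ have probabilities bounded away from zero, and $\phi_r\ge\phi_r(z)$ on one of them. By (8), the sequence $\phi_r(z)$ is bounded. A subsequence therefore converges pointwise on $U$ to a convex function $\psi$ [23, Theorem 10.9]. Set $\psi=\infty$ outside $U$.

If $z\in U\setminus K$, then $h_i(z)>0$ for some $i$. This index belongs to $I$, because $z$ lies in the support. Thus $\psi(z)\ge1$. Fatou's lemma bounds $\mathbb E[\psi(\xi)]$.

For sharpness take $W,u,t$ from the proof of Theorem 3.1(iii). Let $\xi=W$, $\zeta=\mathbb E[W\mid1_{\{W>u\}}]$ and $K=(-\infty,t']$, and let $t'\uparrow t$. The ratio in (i) tends to $\kappa_s$. By Jensen's inequality, any $\psi$ as in (ii) satisfies $\mathbb E[\psi(\xi)]\ge\operatorname{Prob}\{\zeta\notin K\}$, so (ii) is sharp too. □

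*Remark 3.1* Part (ii) applies to constraints $A(x)\xi+b(x)\in K$ with $A,b$ affine. These include second-order cone constraints, linear matrix inequalities and the norm problem tested in [3, 4]. Each decision with violation probability at most $\alpha/\kappa_s$ satisfies some convex conservative constraint $\mathbb E[\psi(A(x)\xi+b(x))]\le\alpha$.

Part (i) applies to ambiguous constraints. Suppose that $\zeta$ has independent centered coordinates in $[-1,1]$, and let $G$ be standard Gaussian. Then $\zeta\preceq_{\rm cx}\sqrt{\pi/2}\,G$ [14, Sect. 10.3]. So a closed convex constraint that holds with risk $\alpha/e$ for this one Gaussian vector holds with risk $\alpha$ for every such $\zeta$.

## 4 Stationary Points and Sample Average Approximation

In this section Assumption 2.1 holds, and $f,a_i,b_i$ are continuously differentiable.

### 4.1 Stationary Points of the True Problem

The function $H$ is locally Lipschitz and Clarke regular [22, Theorem 2.7.2]. We call $(x,\lambda)$, with $x\in\mathcal X$ and $\lambda>0$, a *stationary point* of (4) with multiplier $\mu$ if
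$$0\in(\nabla f(x),0)+\mu\,\partial H(x,\lambda)+\mathcal N_{\mathcal X}(x)\times\{0\},\qquad0\le\alpha-H(x,\lambda)\perp\mu\ge0.\tag{9}$$
Here $\partial$ is the Clarke subdifferential and $\mathcal N_{\mathcal X}$ is the normal cone.

**Theorem 4.1** *Let $(x,\lambda)$ be a stationary point of (4) with multiplier $\mu$.*

(i) *If $\mu>0$, then $\alpha/\kappa_s\le V(x)\le\alpha$.*

(ii) *Suppose that $\xi$ is log-concave, the $a_i$ are constant, and $f$ and the $b_i$ are convex. Then $f(x)\le f(x')$ for every $x'\in\mathcal X$ with $V(x')<\alpha(1-\alpha)/e$.*

*Proof* Part (i). By (9), $\partial H(x,\lambda)$ contains a vector $(w,0)$ with $-\nabla f(x)-\mu w\in\mathcal N_{\mathcal X}(x)$. By regularity, all directional derivatives of the convex function $H(x,\cdot)$ at $\lambda$ are nonnegative. Hence $\rho(x)=H(x,\lambda)=\alpha$, and Theorem 3.1 applies.

Part (ii). If $\mu=0$, then $x$ minimizes $f$ over $\mathcal X$. Let $\mu>0$.

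Suppose that $u=1$ minimizes $u\mapsto R(Z,u\lambda)$. The right derivative there is $\mathbb E[(\psi_\lambda(Z)-1)1_{\{\psi_\lambda(Z)>0\}}]$, so
$$\operatorname{Prob}\{\psi_\lambda(Z)>0\}\le R(Z,\lambda).\tag{10}$$
By the proof of Part (i), this holds at $(x,\lambda)$.

By Theorem 3.1 there is $\lambda'>0$ with $H(x',\lambda')<\alpha(1-\alpha)$. We may also arrange that $\operatorname{Prob}\{\psi_{\lambda'}(c(x',\xi))>0\}\le\alpha$. Indeed, if $V(x')>0$, replace $\lambda'$ by its best positive multiple and use (10). If $V(x')=0$, take a large multiple.

Write $\tau_i=1/\lambda_i$ and $\tau_i'=1/\lambda_i'$, and define
$$G_t(x,\tau):=\operatorname{Prob}\{a_i^T\xi+b_i(x)+(1-t)\tau_i\le0\text{ for all }i\}.$$
Then $H(x,\lambda)=\int_0^\infty(1-G_t(x,\tau))\,dt$, and $G_t$ is log-concave in $(x,\tau)$ by Prékopa's theorem [24]. The numbers $g_t:=G_t(x,\tau)$ and $g_t':=G_t(x',\tau')$ lie in $[1-\alpha,1]$ for all $t\ge0$. At the point $(1-u)(x,\tau)+u(x',\tau')$ we have
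$$G_t\ge g_t^{1-u}(g_t')^u\ge g_t+ug_t\log(g_t'/g_t).$$
Put $L:=-\log(1-\alpha)/\alpha$. Comparison with chords on $[1-\alpha,1]$ gives
$$g_t\log g_t\le-(1-\alpha)L(1-g_t),\qquad-g_t\log g_t'\le L(1-g_t').$$
The derivative of $H$ along this path at $u=0$ is therefore at most
$$\int_0^\infty g_t\log(g_t/g_t')\,dt\le L\big[H(x',\lambda')-(1-\alpha)\alpha\big]<0.$$
By regularity, $w^T(x'-x)<0$. Since $(\nabla f(x)+\mu w)^T(x'-x)\ge0$, convexity of $f$ gives $f(x')\ge f(x)$. □

Thus a stationary point with a positive multiplier uses at least the fraction $1/\kappa_s$ of the risk budget. In the setting of Part (ii), where (3) is itself convex, every stationary point of (4) is nearly globally optimal in the stated sense.

### 4.2 The SAA Problem

Let $\xi^1,\xi^2,\dots$ be independent copies of $\xi$. The SAA of (4) is
$$v_N:=\inf_{x\in\mathcal X,\ \lambda>0}f(x)\quad\text{s.t.}\quad H_N(x,\lambda):=\frac1N\sum_{j=1}^N\psi_\lambda(c(x,\xi^j))\le\alpha.\tag{11}$$
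Its stationary points are defined by (9) with $H_N$ in place of $H$.

**Theorem 4.2** (i) *With probability one, every cluster point $x^*$ of the $x$-components of stationary points of (11) with positive multipliers, as $N\to\infty$, satisfies $\alpha/\kappa_s\le V(x^*)\le\alpha$.*

(ii) *Suppose that $\xi$ is log-concave and that $a_i,b_i$ are affine. Let $\epsilon,\delta\in(0,1)$, and fix $\bar x\in\mathcal X$ with $V(\bar x)\le(1-\epsilon)\alpha/e$. If*
$$N\ge\frac{36}{\alpha\epsilon^2}\Big[n\log(2mN+1)+\log\frac8\delta\Big],\tag{12}$$
*then, with probability at least $1-\delta$, we have $v_N\le f(\bar x)$ and every $x$ feasible in (11) satisfies $V(x)\le(1+\epsilon)\alpha$.*

*Proof* Part (i). As in Theorem 4.1(i), such a stationary point $x_N$ satisfies $H_N(x_N,\lambda)\ge\alpha$ for all $\lambda>0$. Apply the uniform law of large numbers on compact sets to each rational $\lambda$. It gives $\rho(x^*)\ge\alpha$, and hence $V(x^*)\ge\alpha/\kappa_s$.

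The empirical violation frequency at $x_N$ is at most $\alpha$. The same law gives $\mathbb E[\min\{1,r(\max_ic_i(x^*,\xi))_+\}]\le\alpha$ for each positive integer $r$. Let $r\to\infty$.

Part (ii). On $2N$ sample points, the violation sets indexed by $x$ produce at most $(2mN+1)^n$ patterns. This holds because the patterns are determined by which of $2mN$ affine functions on $\mathbb R^n$ are positive. Let $V_N$ denote the empirical violation frequency. The relative Vapnik–Chervonenkis inequality [25, Theorem 5.1] shows that, with probability at least $1-\delta/2$,
$$V(x)-V_N(x)\le\gamma\sqrt{V(x)}\ \text{ for all }x,\qquad\gamma^2:=\frac4N\Big[n\log(2mN+1)+\log\frac8\delta\Big].$$
By (12), $\gamma\le\epsilon\sqrt\alpha/3$. A feasible $x$ has $V_N(x)\le\alpha$, so $V(x)\le(\sqrt\alpha+\gamma)^2\le(1+\epsilon)\alpha$.

Next apply Proposition 3.1, without barrier, to the violable rows at $\bar x$. The resulting variable $\psi$ satisfies $\mathbb E[\psi]\le(1-\epsilon)\alpha$. By Part (iii) of that proposition, $\mathbb E[\psi^r]\le e\alpha\,r!$ for all integers $r\ge2$. Bernstein's inequality [26, Corollary 2.11] bounds the probability that its sample mean exceeds $\alpha$ by
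$$\exp\Big(-\frac{N\alpha\epsilon^2}{2(2e+1)}\Big)\le\frac\delta2.$$
The other rows are almost surely negative at all sample points, so large scalings remove them. Hence $\bar x$ is feasible in (11) with probability at least $1-\delta/2$. □

These guarantees concern the original chance constraint. Part (i) requires no bound on the scalings or the multipliers. The sample size (12) involves neither the dimension of $\xi$, nor a Lipschitz constant, nor the diameter of $\mathcal X$.

## 5 Comparison with All Law-Invariant Convex Approximations

**Definition 5.1** A *scheme at level $\alpha$* is a nonempty closed convex set $\mathcal A\subset L^1$ such that $V(Z)\le\alpha$ for all $Z\in\mathcal A$, and membership of $Z$ in $\mathcal A$ depends only on the law of $Z$. It is *maximal* if no other scheme at level $\alpha$ contains it.

A scheme replaces the chance constraint by $c(x,\xi)\in\mathcal A$. Examples are $\mathcal C_\alpha(\lambda)$ and the Bonferroni scheme, which requires $\operatorname{CVaR}_{1-\alpha/m}(Z_i)\le0$ for all $i$.

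The following property is standard for law-invariant convex sets.

**Lemma 5.1** *If $\mathcal A$ is a scheme, $Z\in\mathcal A$ and $\mathcal G$ is generated by a finite partition, then $\mathbb E[Z\mid\mathcal G]\in\mathcal A$.*

*Proof* On each cell of positive probability, construct an independent sequence with the conditional law of $Z$ on that cell. Pasting the cells together gives vectors $Z^1,Z^2,\dots$ with the law of $Z$. Their averages belong to $\mathcal A$ and converge in $L^1$ to $\mathbb E[Z\mid\mathcal G]$. □

### 5.1 The Sense in Which CVaR Is Best

No concavity assumption is needed in this subsection.

**Theorem 5.1** *A nondegenerate $Z\in L^1$ belongs to some scheme at level $\alpha$ if and only if $\rho(Z)\le\alpha$.*

*Proof* Let $I$ be the set of violable rows. If $I$ is empty, both statements hold, so assume it is not.

Suppose that $\rho(Z)\le\alpha$. Proposition 3.1 gives $\lambda>0$ with $R(Z_I,\lambda)\le\alpha$. The vectors $Y$ with $R(Y_I,\lambda)\le\alpha$ and $Y_i\le0$ almost surely for $i\notin I$ form a scheme containing $Z$.

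Conversely, let $Z$ belong to a scheme $\mathcal A$ and let $\epsilon>0$. Proposition 3.1(i) gives disjoint events $E_i$, $i\in I$, with $\mathbb E[Z_i1_{E_i}]>0$ and total probability at least $\rho(Z)-m\epsilon$. The conditional expectation of $Z$ given the partition they generate belongs to $\mathcal A$. Its $i$th coordinate is positive on $E_i$. Hence $\rho(Z)-m\epsilon\le\alpha$, and we let $\epsilon\downarrow0$. □

For nondegenerate rows, a decision accepted by any scheme at level $\alpha$ is therefore feasible in (4) at every level $\alpha'>\alpha$. It is feasible at level $\alpha$ itself if all rows are violable. By Theorem 3.1(iii), no choice of schemes improves the constant $\kappa_s$.

Theorem 5.1 concerns the family of all scalings. We next describe individual schemes. Let $\Delta:=\{p\in\mathbb R^m_+:\sum_ip_i=\alpha\}$. A *scaling rule* is a map $q:\Delta\to\mathbb R_+^m$ with $p^Tq(p)>0$ for all $p$. Let $\mathcal A_q$ be the set of $Z\in L^1$ such that
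$$\sum_iq_i(p)\,\mathbb E[Z_i1_{E_i}]\le0\tag{13}$$
whenever $E_1,\dots,E_m$ are disjoint and $p=(\operatorname{Prob}(E_i))_i\in\Delta$. By (1), the constant rule $q\equiv\lambda>0$ gives $\mathcal C_\alpha(\lambda)$.

**Theorem 5.2** (i) *Each $\mathcal A_q$ is a scheme at level $\alpha$, and every scheme at level $\alpha$ is contained in some $\mathcal A_q$.*

(ii) *If $q$ is continuous and strictly positive, then $\mathcal A_q$ is maximal. Two such rules give the same scheme only if they are proportional at every $p$.*

*In particular, every $\mathcal C_\alpha(\lambda)$ is maximal, and for $m\ge2$ there is no largest scheme.*

*Proof* Part (i). The set $\mathcal A_q$ is a closed convex cone. Let $Z'$ have the law of $Z\in\mathcal A_q$, and let $E_i'$ be disjoint events. Put $\theta_i(z):=\operatorname{Prob}\{E_i'\mid Z'=z\}$ and apply (2) to $\theta_i(Z)$. This transfers (13) from $Z$ to $Z'$, which proves law invariance. If $V(Z)>\alpha$, there are disjoint events $E_i\subset\{Z_i>0\}$ of total probability $\alpha$, and they violate (13). So $\mathcal A_q$ is a scheme.

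Now let $\mathcal A$ be any scheme. Fix $p\in\Delta$ with support $I$ and $u\in(1,1/\alpha)$. Choose disjoint events $F_i$ with $\operatorname{Prob}(F_i)=up_i$. The set
$$\big\{(\mathbb E[Z_i\mid F_i])_{i\in I}:Z\in\mathcal A\big\}$$
is convex. By law invariance it does not depend on the choice of the $F_i$. By Lemma 5.1 it misses the open positive orthant. Separation gives a probability vector $w^u$ on $I$ whose scalar product with each of its points is nonpositive.

Let $w$ be a cluster point of $w^u$ as $u\downarrow1$. Any disjoint family with probabilities $p$ can be enlarged to one with probabilities $up$. Passing to the limit gives (13) for all $Z\in\mathcal A$, with $q_i(p)=w_i/p_i$ on $I$ and $q_i(p)=0$ elsewhere.

Part (ii). Suppose that $\mathcal A_q\subset\mathcal A_{q'}$ for an arbitrary rule $q'$. Fix $p>0$ in $\Delta$, disjoint events $E_i$ with probabilities $p_i$, and $a\in\mathbb R^m$ with $\sum_iq_i(p)p_ia_i<0$. Let $Z_i^B$ equal $a_i$ on $E_i$ and $-B$ elsewhere.

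We claim that $Z^B\in\mathcal A_q$ for large $B$. Otherwise, along a sequence $B\to\infty$, there are disjoint events $F_i^B$ with probability vector $p^B\in\Delta$ and
$$\sum_iq_i(p^B)\big[a_i\operatorname{Prob}(F_i^B\cap E_i)-B\operatorname{Prob}(F_i^B\setminus E_i)\big]>0.$$
Since $q$ is bounded above and away from zero, $\operatorname{Prob}(F_i^B\setminus E_i)\to0$. Both families have total probability $\alpha$, so $\operatorname{Prob}(F_i^B\cap E_i)\to p_i$ and $p^B\to p$. The upper limit of the displayed sum is then negative, a contradiction.

It follows that $\sum_iq_i'(p)p_ia_i\le0$ whenever $\sum_iq_i(p)p_ia_i<0$. Hence $q'(p)$ is a positive multiple of $q(p)$. Every $Z\in\mathcal A_{q'}$ thus satisfies (13) for $q$ at all $p>0$, and by continuity of $q$ at all $p\in\Delta$. So $\mathcal A_{q'}=\mathcal A_q$, and maximality follows from Part (i). If $q'$ is also continuous and strictly positive, proportionality extends to all of $\Delta$. □

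### 5.2 The Cost of Using a Single Scheme

Without information about the problem, the factor $m$ cannot be avoided.

**Proposition 5.1** *There is a scheme at level $\alpha$ containing every nondegenerate $s$-concave $Z$ with $V(Z)\le\beta$ if and only if $m\kappa_s\beta\le\alpha$.*

*Proof* If $m\kappa_s\beta\le\alpha$, the Bonferroni scheme works. Indeed, a violable row has $\rho(Z_i)\le\alpha/m$, the infimum is attained, and Proposition 2.1 applies. The other rows are negative.

Suppose that $m\kappa_s\beta>\alpha$ and that such a scheme $\mathcal A$ exists. Choose $\alpha/m<\gamma<\gamma'<\min\{\kappa_s\beta,1/m\}$. Take $W$ as in (7) and $t$ with $\bar F(t)=\gamma'/\kappa_s$. The mean of $W$ on its upper tail of probability $\gamma'$ is $t$, so its mean on the upper tail of probability $\gamma$ exceeds $t$.

The vector with $i$th coordinate $W-t$ and all other coordinates $-\epsilon$ lies in $\mathcal A$. By closedness we may take $\epsilon=0$. Choose disjoint events $E_1,\dots,E_m$ of probability $\gamma$. By Lemma 5.1 and law invariance, $\mathcal A$ contains a vector whose $i$th coordinate is positive on $E_i$ and whose other coordinates vanish. The average of these $m$ vectors has risk at least $m\gamma>\alpha$, a contradiction. □

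Suppose now that the ratios of the scalings are known approximately. Let $d$ be a finite pseudometric on $\{1,\dots,m\}$, and define
$$\Lambda_d:=\{\lambda>0:|\log\lambda_i-\log\lambda_j|\le d_{ij}\text{ for all }i,j\},\qquad S_{ij}:=e^{-d_{ij}},$$
$$\frac1D:=\min\Big\{\pi^TS\pi:\pi\ge0,\ \sum_i\pi_i=1\Big\}.$$
The number $D\in[1,m]$ is the *maximum diversity* of $d$ [18]. Let $\mathcal B_\beta$ be the set of $Z\in L^1$ for which some $\eta\in\mathbb R^m$ satisfies
$$\eta_i+\frac1\beta\,\mathbb E\Big[\max_jS_{ij}(Z_j-\eta_j)_+\Big]\le0,\qquad i=1,\dots,m.\tag{14}$$
With $Z=c(x,\xi)$ and rows convex in $x$, this system is jointly convex in $(x,\eta)$. For rows affine in $x$, its SAA is a linear system with $O(Nm^2)$ inequalities.

**Theorem 5.3** (i) *The set $\mathcal B_{\alpha/D}$ is a scheme at level $\alpha$, and it contains $\mathcal C_{\alpha/D}(\lambda)$ for every $\lambda\in\Lambda_d$.*

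(ii) *If a scheme at level $\alpha$ contains $\mathcal C_\beta(\lambda)$ for every $\lambda\in\Lambda_d$, then $\beta\le\alpha/D$. If this scheme is itself a scaled CVaR scheme, then $\beta\le\alpha\exp(-\max_{i,j}d_{ij})$.*

*Proof* Part (i). Let $\beta=\alpha/D$. The set $\mathcal B_\beta$ is convex and law invariant. It is closed because (14) forces $\mathbb E[Z_i]/(1-\beta)\le\eta_i\le0$.

Let $Z\in\mathcal C_\beta(\lambda)$ with $\lambda\in\Lambda_d$. Let $\bar\eta$ be a minimizer in (1), at level $\beta$, for $W=\max_j\lambda_jZ_j$, and put $\eta_j=\bar\eta/\lambda_j$. Since $S_{ij}\lambda_i\le\lambda_j$,
$$S_{ij}(Z_j-\eta_j)_+\le(W-\bar\eta)_+/\lambda_i.$$
This gives (14).

It remains to bound the risk. Let $(Z,\eta)$ satisfy (14), and put $\tau=-\eta\ge0$. Partition the violation event into events $E_j\subset\{Z_j>0\}$ with probabilities $p_j$. If $p_i>0$, then
$$\beta\tau_i\ge\sum_jS_{ij}\mathbb E[(Z_j+\tau_j)1_{E_j}]>\sum_jS_{ij}p_j\tau_j,$$
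and in particular $\tau_i>0$. Multiply by $p_i/\tau_i$ and sum over the support of $p$. Since $S$ is symmetric and $\tau_i/\tau_j+\tau_j/\tau_i\ge2$,
$$\beta V(Z)\ge p^TSp\ge V(Z)^2/D.$$
Hence $V(Z)\le\beta D=\alpha$.

Part (ii). By Theorem 5.2 we may assume that the scheme is $\mathcal A_q$. Fix $p\in\Delta$, disjoint events $E_j$ with probabilities $p_j$, and $i$ with $p_i>0$. Choose $F\subset E_i$ with $0<\operatorname{Prob}(F)\le\beta$, and let
$$Z_j:=S_{ij}\big(1_F-\operatorname{Prob}(F)/\beta\big).$$
The scaling $\lambda_j=e^{d_{ij}}$ belongs to $\Lambda_d$ by the triangle inequality, and $Z\in\mathcal C_\beta(\lambda)$. Inequality (13) becomes
$$\beta q_i(p)\le\sum_jS_{ij}p_jq_j(p).\tag{15}$$

Let $\pi$ attain the minimum that defines $D$. Its optimality conditions give $(S\pi)_i=1/D$ on its support. Take $p=\alpha\pi$, and let $i$ maximize $q_i(p)$ over that support. Then $q_i(p)>0$, and (15) gives $\beta\le\alpha/D$.

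For a constant rule $q>0$, let $p$ tend to the $j$th vertex of $\Delta$ in (15). This gives $\beta q_i\le\alpha S_{ij}q_j$. Multiplying by the same inequality with $i$ and $j$ exchanged yields $\beta\le\alpha S_{ij}$. □

*Example 5.1* Suppose that the rows are ordered in time and their scale drifts, so that $d_{ij}=|t_i-t_j|$ with $0=t_1\le\dots\le t_m=L$. Let $\omega$ be half the sum of Lebesgue measure on $[0,L]$ and the unit masses at $0$ and $L$ [27]. Then $\int e^{-|t-u|}\omega(du)=1$ for $t\in[0,L]$. The kernel is positive definite, so the Cauchy–Schwarz inequality gives $1\le(\pi^TS\pi)(1+L/2)$. Thus (14) covers $\Lambda_d$ with a loss of at most $1+L/2$, whereas every fixed scaled CVaR scheme loses at least $e^L$.

For Gaussian data, (14) can be compared directly with the chance constraint.

**Corollary 5.1** *Let $Z$ be Gaussian, with standard deviations $\sigma_i>0$ satisfying $|\log\sigma_i-\log\sigma_j|\le d_{ij}$. If $V(Z)\le\beta$ and*
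$$\big(11+\sqrt{2\log(m/\beta)}\big)D\beta\le\alpha,$$
*then $Z\in\mathcal B_{\alpha/D}$.*

*Proof* Write $Z_i/\sigma_i=u_i^TG-t_i$, with unit vectors $u_i$ and a standard Gaussian vector $G$. Put
$$M(z):=\max_i(u_i^Tz-t_i),\qquad K:=\{M\le0\},\qquad r:=1+\sqrt{2\log(m/\beta)}.$$
The set $\{M\le h\}$ contains the $h$-neighborhood of $K$. By Gaussian isoperimetry [26, Chap. 10], $\mathbb E[M(G)_+]\le\mathbb E[(g-z_\beta)_+]\le\beta$. Here $g$ is standard normal and $z_\beta\ge0$ is its upper $\beta$-quantile.

We bound the layer $\{-1/r<M<0\}$ by a variant of Nazarov's facet argument; see [28]. For $z$ in the layer, let $i$ be the first maximizing index and $h=-M(z)$. The ball of radius $h$ about $z$ lies in $K$. Hence the reflected point $z'=z+2hu_i$ lies outside $K$, and its projection onto $K$ is $z+hu_i$. The map $z\mapsto z'$ is therefore injective, and it is piecewise an isometry.

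Since $\|z'\|^2-\|z\|^2=4ht_i$, the part of the layer with $t_i\le r$ has probability at most $e^2\beta$. The part with $t_i>r$ has probability at most $me^{-(r-1)^2/2}=\beta$. With $\lambda_i=r/\sigma_i$ we obtain
$$R(Z,\lambda)\le\operatorname{Prob}\{M(G)>-1/r\}+r\,\mathbb E[M(G)_+]\le(2+e^2+r)\beta\le\alpha/D.$$
As $\lambda\in\Lambda_d$, Proposition 2.1 and Theorem 5.3(i) apply. □

## 6 Concluding Remarks

For nondegenerate rows that are affine in a log-concave vector, the worst-case loss in risk of law-invariant convex approximation is exactly $e$ if the approximation may be adapted to the problem, and adapting the $m$ CVaR scalings is enough. The loss is exactly $em$ if the approximation is fixed in advance. Under metric bounds on the scalings, the convex system (14) covers all of them at the optimal cost $D$.

These bounds measure conservatism in the risk level. The resulting gap in objective value depends on the sensitivity of $v(\cdot)$. The comparisons in Sect. 5 concern law-invariant schemes, so they do not cover approximations that scale individual scenarios or exploit the form of $c$. When the coefficients $a_i$ depend on the decision, Theorem 4.1 controls the risk of a stationary point but not its global optimality. It remains to identify classes of such problems in which good scalings can be found efficiently.
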